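# The Price of Missing Sources: Optimal Regret When the Number of Relevant Sources Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker consults at most $B$ of $D$ independent information sources before each action. It knows that at most $R\le B$ of them affect the rewards. Atan and van der Schaar studied the case in which the number $r$ of relevant sources equals both $R$ and $B$. We ask what happens when $r<R$, and find that fewer relevant sources can make learning polynomially harder in $D$. For Bernoulli rewards and identically distributed irrelevant sources, the optimal coefficient of $\ln N$ in the $N$-round regret has order $(D/B)^\kappa$, and we determine the integer $\kappa$. The rewards enter $\kappa$ only through $R-r$ and the smallest *ratio* of the best to the second-best mean reward. The ratios at which $\kappa$ jumps are given by the largest atoms of $t$-wise independent distributions. Our bounds match up to constants, except for a logarithmic factor at the jumps. When $r=R$, the coefficient of $\ln N$ is bounded independently of $D$, with no relevance gap assumption.

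## I. Introduction

A clinic that orders three tests per patient has usually chosen that number on grounds of cost. It may believe that three well-chosen tests are enough, but it cannot know that exactly three matter. The relevance discovery model of [Atan and van der Schaar] assumes this knowledge. In this paper, we ask what the knowledge is worth.

Suppose that exactly $R$ sources are relevant. Once they have been found, all the others are cleared without being examined. If only $r<R$ are relevant, then $s=R-r$ sources remain *missing*. The decision maker must rule out that some $s$ further sources make an apparently inferior action the best one, and it can do so only by playing that action.

One might expect that all $s$-tuples must be examined, since a parity of $s$ sources is invisible on any $s-1$ of them. However, rewards are nonnegative. An action with a low average cannot have a high peak without showing it on smaller sets of sources. Let $\Lambda(t)$ be the largest peak-to-average ratio of a nonnegative function of $s$ sources that looks constant on every $t$ of them. Let $\rho$ be the smallest ratio of the best to the second-best mean reward. The size of the sets that must be examined is

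$$\kappa=\min\{t:\Lambda(t)<\rho\}.$$

Our contributions are as follows.

- We give an algorithm, Missing Source UCB (MS-UCB), with regret $O\big(D^\ell+(D/B)^\kappa\ln(DN)\big)$. Here $\ell\le r$, and $\ell\le1$ for generic rewards. The algorithm does not know $r$, $\rho$, $\ell$ or $\kappa$.
- We prove an instance-by-instance lower bound with the same exponent $\kappa$.
- We evaluate $\kappa$ for uniform sources with $M$ values. It equals $s$ if $\rho\le M$ and $0$ if $\rho>M^s$. For fair bits, $s-\kappa\sim\sqrt{2s\ln\rho}$ when $1\ll\ln\rho\ll s$.
- We attain the same exponent when the source distributions are unknown.

## II. Related Work

The closest work is [Atan and van der Schaar], whose algorithm RS-UCB treats $r=R=B$. Its analysis requires every relevant source to have a marginal effect on the rewards, and its coefficient of $\ln N$ is linear in $D$. Without marginal effects, running UCB over all pairs of a source set and a decision rule gives $O(D^R\ln N)$. [Atan and van der Schaar, 2016] give sublinear regret bounds for costly observations, and [Tekin and van der Schaar, 2014] learn relevance with all sources visible.

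For general structured bandits, the optimal coefficient of $\ln N$ is the value of an optimization problem [Graves and Lai, 1997]. It is attainable under regularity conditions [Combes et al., 2017; Dong and Ma, 2023; Wagenmaker and Foster, 2023]. These results leave its growth in $D$ undetermined. We determine that growth and attain it with a polynomial additive term.

[Kwon et al., 2017] show that knowing the exact number of arms with positive mean removes the total number of arms from the coefficient of $\ln N$. The same mechanism underlies our case $s=0$. [Simchowitz et al., 2016] prove bandit lower bounds by hiding a $k$-set behind $(k-1)$-wise independence, a device that we also use. In our problem, the amount of independence available for hiding depends on the rewards, and an algorithm can exploit exactly this limit. Our algorithm also borrows the stagewise discovery of variables from junta learning [Mossel et al., 2004] and early abandonment from quickest search [Lai et al., 2011].

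The largest atom of a $t$-wise independent distribution is studied in [Benjamini et al., 2012; Peled et al., 2011]. For fair bits it is, after normalization, the Lovász theta number of a Hamming graph, whose exponential rate follows from work of Samorodnitsky (see [Polyanskiy, 2016, footnote 5]). We claim no novelty for our estimates of this quantity. To our knowledge, its role as a regret threshold is new.

## III. Problem Formulation

### A. Preliminaries

Source $d\in[D]$ takes values in a set $\mathcal X_d$ of size at most $M$ and has law $p_d$. For $U\subseteq[D]$, we write $x_U\in\mathcal X_U$ for the restriction of the information vector $x$. For $v\in\mathcal X_U$, let $p(v)=\prod_{d\in U}p_d(v_d)$.

There are $K\ge2$ actions, with reward vector $y\in[0,1]^K$ and means $f_a(x)=\mathbb E[y_a\mid x]$. The pairs $(x,y)$ are i.i.d. over rounds. In round $n$, the decision maker selects a set $O_n$ of at most $B$ sources and sees their values. It then chooses an action $a_n$ and sees only that action's reward.

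Policies may randomize and know the horizon $N\ge2$. Until Section VI, they also know the laws $p_d$.

### B. Assumptions

**Assumption 1.**

1. The sources are independent, and every value of every source has probability at least $p_0>0$.
2. The set $\mathcal R$ of sources on which some $f_a$ depends has size $r\le R$, where $1\le R\le B\le D$. The bound $R$ is known, and $r$ is not.
3. For every $x$, the best action $a^*(x)$ is unique.

We put $s=R-r$.

### C. Problem Definition

The regret is

$$\mathrm{Reg}_N=\mathbb E\sum_{n=1}^N\big(f_{a^*(x_n)}(x_n)-f_{a_n}(x_n)\big).$$

A policy is *consistent* if $\mathrm{Reg}_N=o(N^\eta)$ for every $\eta>0$ on every instance satisfying Assumption 1. We seek the order, in $D$ and $B$, of the smallest coefficient of $\ln N$ that a consistent policy can have on a given instance.

The *reward ratio* is

$$\rho=\min_x\min_{a\ne a^*(x)}\frac{f_{a^*(x)}(x)}{f_a(x)}\in(1,\infty].$$

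Call $g:\mathcal X_W\to\mathbb R$ *$t$-flat* if $\mathbb E[g\mid x_U]=\mathbb Eg$ for all $U\subseteq W$ with $|U|\le t$. Define

$$\Lambda_W(t)=\max\{\max\nolimits_z g(z):\ g\ge0,\ \mathbb Eg=1,\ g\text{ is }t\text{-flat}\}.$$

The feasible functions are the densities of $t$-wise independent distributions with marginals $p_d$ (arbitrary densities if $t=0$). Thus $\Lambda_W$ is computed by linear programming, is nonincreasing, and satisfies $\Lambda_W(|W|)=1$.

For $|A|\le R$, let $\Lambda^A(t)$ be the maximum of $\Lambda_W(t)$ over sets $W\subseteq[D]\setminus A$ of size $R-|A|$. Finally, put

$$\Lambda=\Lambda^{\mathcal R},\qquad \kappa=\min\{t\ge0:\Lambda(t)<\rho\}\in\{0,\dots,s\}.\tag{1}$$

## IV. Upper Confidence Bounds for Missing Sources

MS-UCB maintains a *core* $A$ of sources that it has confirmed as relevant. A *stage* is a period with a fixed core. Each stage begins with an *audit phase*, which tries to certify a decision rule. If it does, a *commit phase* plays that rule. Both phases search for further relevant sources.

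**Probes.** For $v\in\mathcal X_U$, let

$$\psi_{U,v}(x)=\prod_{d\in U}\big(\mathbb I(x_d=v_d)-p_d(v_d)\big).$$

A *probe* is a tuple $w=(a,u,U,v)$, where $a$ is an action, $u\in\mathcal X_A$, $U\subseteq[D]\setminus A$, $|U|\le R-|A|$ and $v\in\mathcal X_U$. Its statistic and strength are

$$Z_w=y_a\,\mathbb I(x_A=u)\,\psi_{U,v}(x)\in[-1,1],\qquad c(w)=\mathbb EZ_w.$$

When $U=\emptyset$, we write $m(a,u)$ for $c(w)$. By independence,

$$c(w)\ne0\ \Longrightarrow\ U\subseteq\mathcal R.\tag{2}$$

**Trials.** A trial tests one random probe. It draws a size uniformly from $\{1,\dots,R-|A|\}$. It then draws $U$ of that size, $u$, $v$ and a sign $\sigma$, all uniformly. Every round of the trial consults $A\cup U$.

In the audit phase, $a$ is drawn uniformly and played throughout the trial. In a commit phase with rule $\pi$, we set $a=\pi(u)$ and play $\pi(x_A)$. In both cases, each round reveals $Z_w$.

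The trial also draws a level $i\ge1$ with probability $7\cdot8^{-i}$, and runs in batches of $16\cdot4^i$ rounds. It *fails* at the first batch end at which the average of $\sigma Z_w$ over the trial so far is below $2^{-i-1}$. It *succeeds* if it survives $H=\lceil\ln N\rceil$ batches.

**The index.** Each audit iteration draws a uniform set $S\subseteq[D]\setminus A$ of size $B-|A|$ and plays every action once while consulting $A\cup S$. Table I lists the quantities computed from these rounds. We use

$$\lambda=\ln\big(2KM^R(D+1)^RN^2\big),\qquad b=(2/p_0)^R.$$

| Symbol | Definition |
|---|---|
| $T_U$ | Number of iterations of the current stage with $U\subseteq S$ |
| $\hat c(w)$ | Average of $Z_w$ over those iterations, written $\hat m(a,u)$ if $U=\emptyset$ |
| $\omega_U$ | $\sqrt{2\lambda/T_U}$, with $\omega_U=\infty$ and $\hat c(w)=0$ if $T_U=0$ |
| $\mathrm{Rel}_t(a,u)$ | Maximum of $\lvert\hat c(a,u,U,v)\rvert+\omega_U$ over $1\le\lvert U\rvert\le t$ and all $v$, with $\mathrm{Rel}_0=0$ |

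*Table I: Counters and estimates.*

The index of action $a$ at $u$ is

$$\mathrm{ind}(a,u)=\min_{0\le t\le R-|A|}\Lambda^A(t)\big(\hat m(a,u)+\omega_\emptyset+b\,\mathrm{Rel}_t(a,u)\big).\tag{3}$$

A small $t$ needs few samples but pays a large multiplier. A rule $\pi:\mathcal X_A\to[K]$ is *certified* if

$$\hat m(\pi(u),u)-\omega_\emptyset>\mathrm{ind}(a,u)\quad\text{for all }u\text{ and all }a\ne\pi(u).\tag{4}$$

```
A ← ∅
Stage: reset all counters
  repeat                                        (audit)
     draw S; play each action once, consulting A ∪ S
     if |A| < R, run one trial
  until some rule π is certified
  repeat forever                                (commit)
     if |A| < R, run one trial with rule π
     else consult A and play π(x_A)
Whenever a trial succeeds: A ← A ∪ U, and start a new stage
```

*Fig. 1: Pseudocode of MS-UCB.*

## V. Analysis of MS-UCB

### A. Preliminaries

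Implied constants may depend on $K$, $M$, $R$, $p_0$, the laws of the relevant sources, the table of mean rewards, and the margin $1-\Lambda(\kappa)/\rho$. When the irrelevant sources share one law, the constants may depend on that law, but never on $D$, $B$ or $N$.

We use the decomposition of [Hoeffding, 1948]. For $g:\mathcal X_W\to\mathbb R$ and $U\subseteq W$, put $g_U(v)=\mathbb E[g\psi_{U,v}]/p(v)$. Expanding

$$\frac{\mathbb I(x_W=z)}{p(z)}=\prod_{d\in W}\Big(1+\frac{\psi_{\{d\},z_d}(x)}{p_d(z_d)}\Big)$$

gives $g(z)=\sum_{U\subseteq W}g_U(z_U)$. Here $g_\emptyset=\mathbb Eg$, and each $g_U$ averages to zero in each of its coordinates.

**Lemma 1.** *Let $|W|\le R$, $g:\mathcal X_W\to[0,\infty)$ and $\gamma\ge0$. Suppose that $|\mathbb E[g\psi_{U,v}]|\le\gamma$ for all $U\subseteq W$ with $1\le|U|\le t$ and all $v$. Then $\max g\le\Lambda_W(t)(\mathbb Eg+b\gamma)$.*

*Proof.* The function $L=\sum_{1\le|U|\le t}g_U$ has at most $2^R$ terms, each bounded by $\gamma p_0^{-R}$. Hence $|L|\le b\gamma$, and $h=g-L+b\gamma$ satisfies $h\ge g\ge0$. It has mean $\mathbb Eg+b\gamma$ and no components of orders $1,\dots,t$, so it is $t$-flat. Apply the definition of $\Lambda_W(t)$ to $h$. □

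**Lemma 2.** *Condition on a trial's probe and sign, and let $c=\sigma c(w)$.*

1. *If $c\le0$, the trial succeeds with probability at most $N^{-2}$ and has expected length at most $130$.*
2. *If $c>0$, it succeeds with probability at least $c^3/2$ and has expected length at most $112H$.*

*Proof.* Consider the average after $j$ batches at level $i$. By Hoeffding's inequality, it deviates from $c$ by at least $2^{-i-1}$ in a given direction with probability at most $e^{-2j}$. The expected batch length is $\sum_{i\ge1}7\cdot8^{-i}\cdot16\cdot4^i=112$.

If $c\le0$, the trial survives $j$ batches with probability at most $e^{-2j}$ at every level. The first claim follows from $e^{-2H}\le N^{-2}$ and $112/(1-e^{-2})<130$.

If $c>0$, take the least $i\ge1$ with $2^{-i}\le c$. Then $2^{-i}\ge c/2$, so this level has probability at least $7c^3/8$. At this level, the failure probability is at most $\sum_{j\ge1}e^{-2j}<0.16$. This gives the success bound. The length bound holds because there are at most $H$ batches. □

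For $A\subseteq\mathcal R$ and $u\in\mathcal X_A$, let $g^{a,u}=p(u)f_a(u,\cdot)$. This is a function of the sources in $\mathcal R\setminus A$, and

$$\mathbb E[g^{a,u}\psi_{U,v}]=c(a,u,U,v).\tag{5}$$

Call $(a,u)$ *live* if $g^{a,u}$ is not constant. Its *order* is the least $|U|\ge1$ with $g^{a,u}_U\not\equiv0$. A live pair exists exactly when $A\ne\mathcal R$.

Let $\ell$ be the largest order of a live pair over all $A\subsetneq\mathcal R$, with $\ell=0$ if $r=0$. Then $\ell\le r$, and $\ell\le1$ for all reward tables outside a finite union of hyperplanes.

**Lemma 3.** *Let $A\subseteq\mathcal R$, and consider a phase whose trials can draw a live pair. Its expected number of trials is $O(D^\ell)$, and its expected length is $O(D^\ell+\ln N)$.*

*Proof.* Prolong the phase, if necessary, until its first success. Its trials are i.i.d. Let $q$ be the probability that a trial has $\sigma c(w)>0$. A live pair gives $q\ge(2KRM^RD^\ell)^{-1}$.

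By (2), the nonzero values of $|c(w)|$ lie in a finite set that does not depend on $D$. Let $c_0$ be the smallest. By Lemma 2, each trial succeeds with probability at least $qc_0^3/2$ and has expected length at most $130+112Hq$.

The expected number of trials is therefore at most $2/(qc_0^3)$. An audit iteration adds $K$ rounds to its trial. Wald's identity bounds the expected length of the phase by

$$\frac{2(K+130+112Hq)}{qc_0^3}=O(D^\ell+\ln N).\qquad\square$$

### B. Regret Bound

**Theorem 1.** *Under Assumption 1, MS-UCB satisfies*

$$\mathrm{Reg}_N=O\big(D^\ell+(D/B)^\kappa\ln(DN)\big).$$

*Proof.* Each round costs at most $1$, so an event of probability $O(1/N)$ contributes $O(1)$. At most $N$ trials start within the horizon. By (2) and Lemma 2, the core acquires an irrelevant source with probability at most $1/N$. There are at most $R+1$ stages, each using fresh samples. It therefore suffices to bound the expected regret of one stage with core $A\subseteq\mathcal R$.

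*Validity of the index.* The set $S$ is drawn independently of the data, so the successive samples in $\hat c(w)$ are i.i.d. with mean $c(w)$. There are at most $KM^R(D+1)^R$ probes. Apply Hoeffding's inequality with a union bound over probes and over sample sizes up to $N$. With probability at least $1-1/N$,

$$|\hat c(w)-c(w)|\le\omega_U\quad\text{for all probes, throughout the stage.}\tag{6}$$

Choose $W\supseteq\mathcal R\setminus A$ of size $R-|A|$, disjoint from $A$, and regard $g^{a,u}$ as a function on $\mathcal X_W$. Under (6), Lemma 1 and (5) give

$$\max g^{a,u}\le\mathrm{ind}(a,u).\tag{7}$$

*The commit phase.* Condition on the certified rule $\pi$. If some pair $(\pi(u),u)$ is live, Lemma 3 bounds the expected length of the phase by $O(D^\ell+\ln N)$.

Otherwise, each $g^{\pi(u),u}$ is the constant $m(\pi(u),u)$. By (4), (6) and (7), this constant exceeds $\max g^{a,u}$ for every $a\ne\pi(u)$. Hence $\pi(x_A)=a^*(x)$ for all $x$, and the phase has no regret.

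*The audit phase when $A\ne\mathcal R$.* A live pair exists, and audit trials can draw every pair. Lemma 3 applies.

*The audit phase when $A=\mathcal R$.* For $|U|\le\kappa\le R-r$,

$$\mathbb P(U\subseteq S)=\prod_{j=0}^{|U|-1}\frac{B-r-j}{D-r-j}\ge\Big(\frac{B}{RD}\Big)^\kappa=:\theta,$$

because $B-r-j\ge B-R+1\ge B/R$.

Let $k_0=\lceil C\lambda/\theta\rceil$, where $C\ge8$ is a constant chosen below. By the Chernoff bound, after $k_0$ iterations each such $U$ has $T_U\ge C\lambda/2$ except with probability $e^{-\lambda}$. Hence, with probability at least $1-1/N$, all these sets have $\omega_U\le\omega:=2/\sqrt C$.

By (2), every probe with $U\ne\emptyset$ now has strength zero. So (6) gives $\mathrm{Rel}_\kappa\le2\omega$. Write $m^*(u)=m(a^*(u),u)>0$. For $a\ne a^*(u)$ we have $m(a,u)\le m^*(u)/\rho$, and therefore

$$\mathrm{ind}(a,u)\le\Lambda(\kappa)\Big(\frac{m^*(u)}{\rho}+2(1+b)\omega\Big),\qquad \hat m(a^*(u),u)-\omega_\emptyset\ge m^*(u)-2\omega.$$

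Since $\Lambda(\kappa)<\rho$, we can choose $C$ so that

$$2\omega\big(1+(1+b)\Lambda(\kappa)\big)<\big(1-\Lambda(\kappa)/\rho\big)\min_um^*(u).$$

Then $a^*$ is certified. Thus, outside events of total probability $2/N$, at most $k_0$ audit iterations occur within the horizon. By Lemma 2, the first $k_0$ iterations have expected length at most $(K+130)k_0=O((D/B)^\kappa\ln(DN))$. □

**Corollary 1.** *If $r=R$, then $\mathrm{Reg}_N=O(D^\ell+\ln N)$. For generic rewards, this is $O(D+\ln N)$.*

In the setting of RS-UCB, the number of sources therefore enters only additively. This holds even when no source has a marginal effect.

### C. Lower Bounds

Call the ratio $\rho$ *critical* if $\kappa\ge1$ and $\rho=\Lambda(\kappa-1)$. There are at most $s$ critical ratios.

**Theorem 2.** *Let Assumption 1 hold, let the rewards be Bernoulli with means in $(0,1)$, and let the irrelevant sources share one law. If $\rho$ is not critical, every consistent policy satisfies*

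$$\liminf_{N\to\infty}\frac{\mathrm{Reg}_N}{\ln N}=\Omega\big((D/B)^\kappa\big).$$

*If $\rho$ is critical, the same bound holds after division by $\ln(2D/B)$.*

*Proof.* Choose $u\in\mathcal X_{\mathcal R}$ and an action $a$ attaining $\rho$. Put $\mu=f_a(u)$, $\mu^*=\rho\mu<1$ and $\Delta=\mu^*-\mu$. Let $T$ count the rounds in which $x_{\mathcal R}=u$ and $a$ is played. Then $\mathrm{Reg}_N\ge\Delta\,\mathbb ET$.

*The alternatives.* We first define a function $g$ of $s$ irrelevant sources with $\max g=\rho$. If $\kappa=0$, take $g\equiv\rho$. If $\kappa\ge1$, take a function $g_0$ attaining $\Lambda(\kappa-1)\ge\rho$, and set

$$g=1+\alpha(g_0-1),\qquad\alpha=\frac{\rho-1}{\Lambda(\kappa-1)-1}\in(0,1].$$

This $g$ is $(\kappa-1)$-flat and has mean $1$. It is at least $1-\alpha$, which is positive unless $\rho$ is critical.

Let $\varepsilon_0=\frac12(1-\mu^*)(B/D)^\kappa$. Pick $\varepsilon\in[\varepsilon_0/2,\varepsilon_0]$ such that $h=\mu g+\varepsilon$ never equals $\mu^*$.

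For each set $W$ of $s$ irrelevant sources, form an alternative instance by changing the mean of action $a$ on $\{x_{\mathcal R}=u\}$ to $h(x_W)$. It has at most $R$ relevant sources and unique best actions, so it satisfies Assumption 1. If $z$ maximizes $g$, then in this instance $a$ is best by the margin $\varepsilon$ when $(x_{\mathcal R},x_W)=(u,z)$.

Let $P$ and $P_W$ be the laws of the history under the original instance and the alternative. In both, we augment the history with $x_{\mathcal R}$ in every round, so that $T$ is a function of it.

*Information required.* Put $\beta=p(u)p(z)$ and $E=\{T\ge\beta N/2\}$. Consistency and Markov's inequality give $P(E)\le N^{-1+o(1)}$.

Except with exponentially small probability, $(u,z)$ occurs in at least $3\beta N/4$ rounds. On $E^c$, the policy then loses at least $\varepsilon\beta N/4$ in the alternative. Consistency therefore gives $P_W(E^c)\le N^{-1+o(1)}$.

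The Bretagnolle–Huber inequality states that $P(E)+P_W(E^c)\ge\frac12e^{-\mathrm{KL}(P,P_W)}$ [Lattimore and Szepesvári, 2020, Theorem 14.2]. Hence, for each of the finitely many sets $W$,

$$\mathrm{KL}(P,P_W)\ge(1-o(1))\ln N.\tag{8}$$

*Information available.* By the chain rule, only the rewards of rounds counted by $T$ contribute to this divergence. In such a round, the reward has conditional mean $\mu$ under $P$ and $\mathbb E[h\mid x_{O_n\cap W}]$ under $P_W$. If $|O_n\cap W|<\kappa$, flatness makes the latter equal to $\mu+\varepsilon$.

Write $\mathrm{kl}$ for the Bernoulli divergence. Let $J$ be the maximum of $\mathrm{kl}(\mu,\mu')$ over $\mu'\in[\min h,\max h]$. Then

$$\mathrm{KL}(P,P_W)\le\mathbb E_P\sum_{n\text{ counted by }T}\Big(\mathrm{kl}(\mu,\mu+\varepsilon)+J\,\mathbb I(|O_n\cap W|\ge\kappa)\Big).$$

For any fixed $O_n$, the fraction of sets $W$ with $|O_n\cap W|\ge\kappa$ is at most

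$$\binom B\kappa\binom s\kappa\Big/\binom{D-r}\kappa=O\big((B/D)^\kappa\big).$$

Also, $\mathrm{kl}(\mu,\mu+\varepsilon)=O(\varepsilon^2)=O((B/D)^\kappa)$. The law $P$ does not depend on $W$, so averaging over $W$ and using (8) gives

$$(1-o(1))\ln N\le O\big((1+J)(B/D)^\kappa\big)\,\mathbb ET.$$

Finally, $\max h\le(1+\mu^*)/2$. If $\rho$ is not critical, $\min h$ is bounded below by a positive constant, so $J=O(1)$. If $\rho$ is critical, $\min h\ge\varepsilon$ gives $J=O(\ln(2D/B))$. □

MS-UCB is consistent by Theorem 1. The two theorems therefore identify $\kappa$ as the optimal exponent on every instance covered by Theorem 2, including the critical ones.

**Remark 1.** When $B=R$, $\ell=1$ and $a^*$ is not constant, the additive term also has the right order for $N\ge D$. Give all sources the same law, use Bernoulli rewards, and place the relevant sources at random. Until one of them is consulted, the law of the observations does not depend on the placement. With probability at least $1/2$, none is consulted in the first $\lfloor D/(2Br)\rfloor$ rounds. Each such round costs at least $\mathbb E\max_af_a-\max_a\mathbb Ef_a>0$ in expectation.

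**Remark 2.** Theorem 2 counts inferior *actions*. Theorem 3 of [Atan and van der Schaar] asserts a logarithmic lower bound on selections of an irrelevant *source*, in an example with $r=R=B=1$ where every action depends on the relevant source. That bound fails for horizon-aware policies. In such an example, Lemma 3 applies to both phases of the first stage of MS-UCB, which therefore contains $O(D)$ trials in expectation. A trial on an irrelevant source has expected length at most $130$, and a wrong core has probability at most $1/N$. Irrelevant sources are thus consulted $O(D)$ times in expectation, uniformly in $N$.

### D. Evaluation of the Exponent

**Theorem 3.** *Let $s\ge1$, and let the irrelevant sources be uniform on $M\ge2$ values.*

1. *We have $\kappa=s$ if and only if $\rho\le M$, and $\kappa=0$ if and only if $\rho>M^s$.*
2. *If $M\ge s$ is a prime power, then $\kappa=\max\{0,\ s+1-\lceil\log_M\rho\rceil\}$.*
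3. *If $M=2$, then $s-\kappa<\sqrt{(2s+1)\ln\rho}$. Moreover, $s-\kappa=(1+o(1))\sqrt{2s\ln\rho}$ as $\rho\to\infty$ with $\ln\rho=o(s)$.*

*Proof.* Conditioning on $t$ coordinates shows that a nonnegative $t$-flat function of mean $1$ satisfies $g(z)M^{t-s}\le1$. Hence $\Lambda(t)\le M^{s-t}$. Equality is attained by the normalized indicators of the following sets:

- for $t=0$, a single point;
- for $t=s-1$, the set $\{z:\sum_dz_d\equiv0\bmod M\}$;
- for any $t$ and a prime power $M\ge s$, the evaluations at $s$ distinct points of the polynomials of degree below $t$ over $\mathbb F_M$.

The first two claims now follow from (1).

For $M=2$, we use the discrete Chebyshev polynomials $\tau_n(x)=n!\,\delta^n\big[\binom xn\binom{x-s}n\big]$, where $\delta$ is the forward difference and $0\le n<s$. The polynomial $\tau_n$ has degree $n$. These polynomials are orthogonal on $\{0,\dots,s-1\}$, with squared norms $s(s^2-1^2)\cdots(s^2-n^2)/(2n+1)$ [Szegő, 1975, §2.8]. They are also used in [Peled et al., 2011].

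At $x=-1$, only one term of the difference is nonzero, so $|\tau_n(-1)|=(s+1)\cdots(s+n)$. Let $\phi_n(x)$ be $\tau_n(x-1)$ normalized to unit norm on $\{1,\dots,s\}$. Put $Q_k=\prod_{n=0}^{k-1}\frac{s+n+1}{s-n}$. Then

$$\phi_n(0)^2=\frac{2n+1}{s-n}\,Q_n=Q_{n+1}-Q_n.$$

For $1\le k\le s$, define $F=(Q_k-1)^{-1/2}\sum_{n<k}\phi_n(0)\phi_n$. It has degree below $k$ and unit norm on $\{1,\dots,s\}$, so $|F|\le1$ there. Also $F(0)=\sqrt{Q_k-1}$.

With $|z|$ the Hamming weight, the function $g(z)=1+(-1)^{|z|}F(|z|)$ is therefore nonnegative. Its nonconstant Fourier characters have size above $s-k$, so it is $(s-k)$-flat with mean $1$. Using $\ln\frac{1+x}{1-x}\ge2x$ at $x=\frac{2n+1}{2s+1}$, we get

$$\Lambda(s-k)\ge1+\sqrt{Q_k-1}\ge\sqrt{Q_k}\ge e^{k^2/(2s+1)}.$$

Taking $k=s-\kappa$ proves the inequality in the third claim. The case $k=0$ is trivial.

For the reverse estimate, we use the argument behind Rao's bound (see [Benjamini et al., 2012]). Fix $z$, and let $q(x)=\sum_{|U|\le t/2}\chi_U(x)\chi_U(z)$, where the $\chi_U$ are the Fourier characters. Put $V=q(z)=\sum_{j\le t/2}\binom sj$. Since $q^2$ has degree at most $t$, every feasible $g$ satisfies

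$$2^{-s}g(z)V^2\le\mathbb E[gq^2]=\mathbb Eq^2=V.$$

Thus $\Lambda(s-k)\le1/\mathbb P\big(\mathrm{Bin}(s,\tfrac12)\le\tfrac{s-k}2\big)$. For $\sqrt s\ll k\ll s$, this probability is $\exp(-(1+o(1))k^2/(2s))$ by the moderate deviation theorem [Dembo and Zeitouni, 1998, Theorem 3.7.1]. For fixed $\eta\in(0,1)$, the choice $k=\lfloor(1-\eta)\sqrt{2s\ln\rho}\rfloor$ eventually gives $\Lambda(s-k)<\rho$. Hence $s-\kappa\ge k$. □

## VI. Extension to Unknown Source Distributions

MS-UCB uses the laws $p_d$ in $Z_w$, $b$ and $\Lambda^A$. Three changes remove this dependence.

1. Each round that supplies values of $Z_w$ is replaced by two rounds with the same sources and action rule. If $x'$ is the information in the second round, replace $\psi_{U,v}(x)$ by $\prod_{d\in U}(\mathbb I(x_d=v_d)-\mathbb I(x'_d=v_d))$.
2. If $|A|<R$, each audit iteration includes a *survey* after its estimates are updated. For each $d\notin A$, one round consults $A\cup\{d\}$ and plays an action maximizing $\hat m(\cdot,x_A)$. Let $\hat p_d$ be the empirical laws from the surveys of the stage, and let $\hat p_0$ be their smallest entry.
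3. If $|A|<R$, certification is attempted only when $\omega_\emptyset\le\hat p_0/2$. Put $\xi=(1-\omega_\emptyset/\hat p_0)^{-1}$. In (3), replace $b$ by $(4/\hat p_0)^R$ and $\Lambda^A$ by $\xi^{2R}\hat\Lambda^A$, where $\hat\Lambda^A$ is computed from the $\hat p_d$.

**Theorem 4.** *Under Assumption 1, the modified algorithm, which knows neither the source laws nor $p_0$, satisfies*

$$\mathrm{Reg}_N=O\big(D^{\ell+1}+(D/B)^\kappa\ln(DN)\big).$$

*Proof.* The new statistic lies in $[-1,1]$ and has mean $c(w)$. Hence (6) and Lemmas 2 and 3 still hold, with lengths doubled and surveys excluded.

Linear programming duality gives

$$\Lambda_W(t)=\max_z\min_q\frac{\mathbb Eq}{p(z)},$$

where $q$ ranges over sums of functions of at most $t$ coordinates with $q\ge\mathbb I(\cdot=z)$. These functions are nonnegative, and their range does not depend on the laws. So if all probabilities $p_d(v)$ change by factors in $[1/\xi,\xi]$, then $\Lambda_W(t)$ changes by a factor of at most $\xi^{2R}$.

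By Hoeffding's inequality, with probability at least $1-1/N$ we have $|\hat p_d(v)-p_d(v)|\le\omega_\emptyset$ for all $d\notin A$ and all $v$ throughout a stage. Whenever certification is attempted on this event, $p_d(v)\ge\hat p_0/2$ and $p_d(v)/\hat p_d(v)\in[1/\xi,\xi]$. Therefore

$$\Lambda^A\le\xi^{2R}\hat\Lambda^A\le\xi^{4R}\Lambda^A,$$

and (7) remains valid.

Suppose $A=\mathcal R$ and $r<R$. After $k_0$ iterations with $C$ large enough, certification is attempted and the new $b$ is at most $(8/p_0)^R$. Also, $\xi$ is then so close to $1$ that $1-\xi^{4R}\Lambda(\kappa)/\rho$ is at least half the original margin. The argument of Theorem 1 therefore bounds the regret of all rounds outside the surveys.

When $A\subsetneq\mathcal R$, Lemma 3 gives $O(D^\ell)$ surveys in expectation, each of length at most $D$. When $A=\mathcal R$, the rule used in survey $k$ differs from $a^*$ with probability $O(e^{-ck})$ for a constant $c>0$, by Hoeffding's inequality. These surveys cost $O(D)$ in total. □

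Theorem 2 allows the policy to know the source laws, so this knowledge does not affect the optimal exponent.

## VII. Numerical Examples

The following values come from the theorems, without simulation. Let the sources be fair bits and let $B=R=3$. Take two actions with constant Bernoulli means $0.9$ and $\mu<0.9$, so that $s=3$. The values of $\Lambda(0),\dots,\Lambda(3)$ are $8,4,2,1$. The proof of Theorem 3 gives all of them except the attainment of $\Lambda(1)=4$, for which one can use the set $\{000,111\}$.

| $\mu$ | $\rho$ | Order of the optimal coefficient of $\ln N$ |
|---|---|---|
| $0.60$ | $1.5$ | $D^3$ |
| $0.30$ | $3$ | $D^2$ |
| $0.15$ | $6$ | $D$ |
| $0.10$ | $9$ | $1$ |

*Table II: Four instances with the same optimal rule and four different exponents.*

Now keep $\mu=0.6$ and add a third action with mean $0.1+0.01(x_1+x_2+x_3)$. This action is never worth playing for its reward. However, it makes $r=3$ and $\ell=1$, so the regret falls from order $D^3\ln N$ to $O(D+\ln N)$. Learning what this action depends on accounts for all the missing sources.

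## VIII. Conclusion and Future Work

With independent sources, finding the relevant ones costs an additive polynomial in $D$. Ruling out the missing ones costs order $(D/B)^\kappa\ln N$, where $\kappa$ is the first level of limited independence whose peak falls below the reward ratio.

We have not determined the leading constant or the logarithmic factor at critical ratios, and we have not optimized the additive term for large $B$ or unknown laws. Correlated sources remain a further direction. There, implication (2) fails, so an observed association no longer confirms that a source is relevant.

## References

O. Atan and M. van der Schaar. Discover relevant sources: A multi-armed bandit approach. Manuscript, UCLA.

O. Atan and M. van der Schaar. Data-driven online decision making with costly observations. arXiv:1602.03600, 2016.

I. Benjamini, O. Gurel-Gurevich, and R. Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

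R. Combes, S. Magureanu, and A. Proutiere. Minimal exploration in structured stochastic bandits. In *NIPS*, 2017.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, second edition, 1998.

K. Dong and T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. In *ICLR*, 2023.

T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35, 1997.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

J. Kwon, V. Perchet, and C. Vernade. Sparse stochastic bandits. In *COLT*, 2017.

L. Lai, H. V. Poor, Y. Xin, and G. Georgiadis. Quickest search over multiple sequences. *IEEE Transactions on Information Theory*, 57, 2011.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

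E. Mossel, R. O'Donnell, and R. Servedio. Learning functions of $k$ relevant variables. *Journal of Computer and System Sciences*, 69, 2004.

R. Peled, A. Yadin, and A. Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. *Random Structures & Algorithms*, 38, 2011.

Y. Polyanskiy. On metric properties of maps between Hamming spaces and related graph homomorphisms. arXiv:1503.02779v2, 2016.

M. Simchowitz, K. Jamieson, and B. Recht. Best-of-K bandits. In *COLT*, 2016.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

C. Tekin and M. van der Schaar. Discovering, learning and exploiting relevance. In *NIPS*, 2014.

A. Wagenmaker and D. J. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. In *COLT*, 2023.
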